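# A Sharp Threshold for Differentiability of the Dip Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dip measures how far a distribution is from being unimodal, and several methods for projection pursuit and clustering follow its gradient. Krause and Liebscher showed that, for samples without ties, it has locally bounded one-sided partial derivatives. In this paper, we determine the regularity of the dip $D$ at every distribution on the line. Let $p$ be the mass of the largest atom. The dip is weakly continuous exactly where $p\le 4D$. It is locally Lipschitz, and Hadamard directionally differentiable under joint changes of locations and weights, exactly where $p<4D$. We compute the derivative and bound it, with the best possible constant, through the average density of the shortest interval of mass $4D$. For projection pursuit we obtain derivatives at directions with ties, a uniform Lipschitz bound for random samples, and a limit law for the gradient.

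**Keywords.** Dip Test, Projection Index, Unimodality, Excess Mass, Directional Differentiability

## 1 Introduction

Projection pursuit explores multivariate data by maximizing an index over linear projections. When the aim is to find clusters, a natural index is the dip [Hartigan & Hartigan, 1985]. Krause and Liebscher [2005] proposed to maximize it by gradient ascent. Their main result, Theorem 3.17, states that at a sample of distinct points the dip has one-sided partial derivatives, bounded by an unspecified but locally bounded constant $M_\xi$. This leaves open what happens at ties, how large the derivatives can be, and whether they exist for general distributions.

To see that ties can be harmless or harmful, place twelve observations at two locations. The dip $D$ is half the smaller mass. Let $p$ be the larger mass. If the counts are ten and two, splitting the larger group into equal halves raises the dip from $1/12$ to $5/24$, however small the displacement. Nothing of the kind happens for counts seven and five. Table 1 lists the three possible situations.

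| Counts | $p$ | $4D$ | Behavior under weak perturbations |
|---|---|---|---|
| 7 and 5 | 7/12 | 10/12 | locally Lipschitz, directionally differentiable |
| 8 and 4 | 8/12 | 8/12 | continuous, with discontinuities arbitrarily near |
| 10 and 2 | 10/12 | 4/12 | discontinuous |

Table 1: The dip near three samples with ties.

In this paper, we prove that comparing $p$ with $4D$ decides the matter for all distributions. After reviewing earlier work in Section 2, we establish the threshold and compute the derivative in Section 3. The main result is Theorem 3.11. Samples without ties are a special case, and for them one can take $M_\xi=2D/w$, where $w$ is the length of the shortest interval of mass at least $4D$. The factor 2 cannot be lowered. Section 4 applies the results to projection pursuit. Proofs are given in Appendix A.

## 2 Earlier Results

This section reviews what is known about the regularity of the dip and identifies the tools that we borrow.

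**Continuity and gradients.** By definition, the dip is 1-Lipschitz for the Kolmogorov distance. Krause [2004] proved continuity for the Skorohod topology. In neither topology is the splitting of an atom a small perturbation. Besides the theorem quoted above, Krause and Liebscher [2005] prove continuity at projections without ties. They obtain a gradient there when the dip is determined by a unique "modal triangle" whose vertices all influence it. This gradient is used by Maurus and Plant [2016], Schelling et al. [2020], Leiber et al. [2022] and Bauer et al. [2023]. We know of no later strengthening of the differentiability theorem.

**Excess mass and taut strings.** The dip test is equivalent to the excess mass test [Müller & Sawitzki, 1991, Cheng & Hall, 1998]. Lemma 3.2 is a form of this equivalence and is not claimed as new. We prove it because we need it in the presence of atoms. The proof uses the taut string of Hartigan and Hartigan [1985]; see also [Davies & Kovac, 2004, Bauer et al., 2017]. The lower semicontinuity in Theorem 3.8 is of the kind studied by Donoho [1988].

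**Derivatives of suprema.** The directional derivative of a supremum and the associated delta method are known [Shapiro, 1991, Cárcamo et al., 2020]. They do not apply directly, because the dip is a supremum of minima over an unbounded range of density levels. Our two main steps are a sharp bound on the level (Lemma 3.3) and a reduction to finitely many suprema (Lemma 3.10).

## 3 The dip statistic

Let $\mu$ be a probability distribution on $\mathbb R$ with distribution function $F$. It is *unimodal* if $F$ is convex on $(-\infty,z_0]$ and concave on $[z_0,\infty)$ for some mode $z_0$, which may carry an atom. The *dip* $D(\mu)$ is the infimum of $\|F-G\|_\infty$ over unimodal distribution functions $G$. It vanishes exactly for unimodal $\mu$. Convergence and neighborhoods of distributions refer to the Lévy distance $\pi$, which metrizes weak convergence.

**Definition 3.1.** Let $p(\mu)=\max_z\mu\{z\}$. We call $\mu$ *regular* if $p(\mu)<4D(\mu)$. In that case we put
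$$w(\mu)=\inf\{|I|: I\text{ a closed interval},\ \mu(I)\ge4D(\mu)\},\qquad L(\mu)=\frac{4D(\mu)}{w(\mu)}.$$

### 3.1 Computing the dip from four points

The excess of an interval $I$ at level $\lambda>0$ is $E_\lambda I=\mu(I)-\lambda|I|$. For $s=(s_1,\dots,s_4)$ with $s_1\le s_2<s_3\le s_4$, let
$$\Phi_\mu(s,\lambda)=\min\{E_\lambda[s_1,s_2],\ -E_\lambda(s_2,s_3),\ E_\lambda[s_3,s_4]\}.$$
We call the closed intervals *humps* and the open interval the *valley*.

**Lemma 3.2.** *For every $\mu$, $\;2D(\mu)=\sup_{s,\lambda}\Phi_\mu(s,\lambda)$.*

Taking single points as humps and $\lambda$ large shows that
$$D(\mu)\ge q/2\quad\text{if $\mu$ has two atoms of mass at least }q.\tag{1}$$
Hence the empirical distribution of $n\ge2$ distinct points is regular. So is every atomless distribution that is not unimodal. The next lemma locates an optimal level.

**Lemma 3.3.** *If $\mu$ is regular, then $0<w(\mu)<\infty$, and $\Phi_\mu$ has a maximizer with $\lambda\le L(\mu)$.*

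To vary locations and weights together, we move points of the completed graph $\Gamma_\mu=\{(y,u):F(y-)\le u\le F(y)\}$.

**Definition 3.4.** A *trace* of $\mu$ is a map $\gamma=(y,u)$ from a linearly ordered set $T$ to $\Gamma_\mu$, nondecreasing in both coordinates, such that for all $z\in\mathbb R$ and $\eta>0$:

1. if $F(z)>0$, some $\tau$ has $y(\tau)\le z+\eta$ and $u(\tau)\ge F(z)-\eta$;
2. if $F(z-)<1$, some $\tau$ has $y(\tau)\ge z-\eta$ and $u(\tau)\le F(z-)+\eta$.

For a bounded map $h=(h_y,h_u):T\to\mathbb R^2$, write $\|h\|=\sup\max(|h_y|,|h_u|)$. For a real function $f$, write $\operatorname{osc}f=\sup f-\inf f$. The basic examples of traces are these:

- The *graph trace* is $z\mapsto(z,F(z))$ on $\mathbb R$.
- The *quantile trace* is $v\mapsto(F^{-1}(v),v)$ on $(0,1)$.
- The *Lévy trace* sends $\tau\in\mathbb R$ to the point of $\Gamma_\mu$ with $y+u=\tau$. The distance between two Lévy traces is the Lévy distance.
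- The *corner trace* of a sample $x_1\le\dots\le x_n$ is given on $\{1,\dots,2n\}$ by $\gamma(2i-1)=(x_i,\frac{i-1}n)$ and $\gamma(2i)=(x_i,\frac in)$.

Subscripts will denote evaluation at $\tau_1,\tau_2,\dots$. With $g=u-\lambda y$, put
$$Z_\lambda(\tau_1,\dots,\tau_4)=\min\{g_2-g_1,\ g_2-g_3,\ g_4-g_3\}.$$

**Lemma 3.5.** *Let $\gamma$ be a trace of $\mu$.*

*(a) If $\gamma+h$ is a trace of $\nu$, then $\pi(\mu,\nu)\le\|h\|$.*

*(b) For every $\lambda>0$, $\;\sup_s\Phi_\mu(s,\lambda)=\sup_{\tau_1\le\dots\le\tau_4}Z_\lambda$.*

The following definition extends the triangle heights of Krause and Liebscher.

**Definition 3.6.** For an ordered triple $\Delta=(\tau_1,\tau_2,\tau_3)$ with $y_1<y_3$, let $\theta=(y_2-y_1)/(y_3-y_1)$. Its *slope* is $\lambda_\Delta=(u_3-u_1)/(y_3-y_1)$, and its *height* is
$$H_\gamma(\Delta)=u_2-(1-\theta)u_1-\theta u_3=(1-\theta)(g_2-g_1)+\theta(g_2-g_3).\tag{2}$$
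The second equality holds at every level $\lambda$. A *frame* $c$ consists of nonempty subsets $T_1\le T_2\le T_3\le T_4$ of $T$, ordered elementwise, with positive *gap* $\inf y(T_3)-\sup y(T_2)$. We put
$$\alpha_c(\gamma)=\sup_{T_1\times T_2\times T_3}H_\gamma,\qquad \beta_c(\gamma)=\sup_{T_2\times T_3\times T_4}(-H_\gamma).$$

**Lemma 3.7.** *For every frame, $\min\{\alpha_c,\beta_c\}\ge\sup_\lambda\sup_{T_1\times\dots\times T_4}Z_\lambda$. If the left side is positive, equality holds, and the supremum is attained when the $T_i$ are singletons. In particular, $\min\{\alpha_c,\beta_c\}\le2D(\mu)$.*

### 3.2 Continuity of the dip

We can now determine every jump of the dip. In the limits below, $\nu=\mu$ is allowed.

**Theorem 3.8.** *(a) For every $\mu$,*
$$\liminf_{\nu\to\mu}D(\nu)=D(\mu),\qquad\limsup_{\nu\to\mu}D(\nu)=\max\{D(\mu),\,p(\mu)/4\}.$$
*Thus $D$ is continuous at $\mu$ if and only if $p(\mu)\le4D(\mu)$.*

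*(b) The regular distributions form an open set, on which $L$ is upper semicontinuous.*

*(c) If $\mu$ is regular with trace $\gamma$, and $\gamma+h$ is a trace of any distribution $\nu$, then*
$$2D(\nu)\ge2D(\mu)-L(\mu)\operatorname{osc}h_y-\operatorname{osc}h_u.\tag{3}$$

Inequality (3) does not require $h$ to be small.

### 3.3 Differentiability of the dip

**Definition 3.9.** The dip is *Hadamard directionally differentiable* at $\mu$ if, for every trace $\gamma$ of $\mu$ and every bounded $h$, there is a number $D'(\gamma;h)$ such that
$$\frac{D(\mu_r)-D(\mu)}{t_r}\to D'(\gamma;h)$$
whenever $t_r\downarrow0$, $\|h_r-h\|\to0$ and $\gamma+t_rh_r$ is a trace of $\mu_r$.

Near a regular distribution, finitely many frames describe the dip exactly.

**Lemma 3.10.** *Let $\mu$ be regular with trace $\gamma$. There are $\varepsilon>0$ and a finite set $\mathcal C$ of frames such that*
$$2D(\nu)=\max_{c\in\mathcal C}\min\{\alpha_c(\gamma+h),\ \beta_c(\gamma+h)\}\tag{4}$$
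*whenever $\|h\|\le\varepsilon$ and $\gamma+h$ is a trace of $\nu$.*

For a triple $\Delta$, put $\rho=h_u-\lambda_\Delta h_y$ and $\ell_\Delta(h)=\rho_2-(1-\theta)\rho_1-\theta\rho_3$. Let
$$\alpha_c'(\gamma;h)=\lim_{\varepsilon\downarrow0}\ \sup\{\ell_\Delta(h):\Delta\in T_1\times T_2\times T_3,\ H_\gamma(\Delta)>\alpha_c(\gamma)-\varepsilon\}.$$
Define $\beta_c'$ in the same way from $-H_\gamma$ and $-\ell_\Delta$ on $T_2\times T_3\times T_4$. The following theorem is our main result.

**Theorem 3.11.** *For any distribution $\mu$ on $\mathbb R$, the following are equivalent:*

*(i) $p(\mu)<4D(\mu)$;*

*(ii) $D$ is continuous on a neighborhood of $\mu$;*

*(iii) $D$ is Lipschitz for the Lévy distance on a neighborhood of $\mu$;*

*(iv) $D$ is Hadamard directionally differentiable at $\mu$.*

*In that case*
$$2D'(\gamma;h)=\max_c\ \min\{\varphi'(\gamma;h):\varphi\in\{\alpha_c,\beta_c\},\ \varphi(\gamma)=2D(\mu)\},\tag{5}$$
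*where $c$ ranges over the frames with $\min\{\alpha_c(\gamma),\beta_c(\gamma)\}=2D(\mu)$. Moreover,*
$$|D'(\gamma;h)|\le\frac{2D(\mu)}{w(\mu)}\operatorname{osc}h_y+\frac12\operatorname{osc}h_u.\tag{6}$$

Statement (iv) concerns all perturbations. At other distributions, derivatives may still exist along restricted ones.

We now specialize to samples. For $x\in\mathbb R^n$, let $D(x)$, $w(x)$ and $L(x)$ refer to the empirical distribution, and let $m(x)$ be the largest number of equal coordinates. For sorted $x$, put
$$A_{ijk}=\frac1n\Big(j-i+1-(k-i)\frac{x_j-x_i}{x_k-x_i}\Big),\qquad B_{jkl}=\frac1n\Big(l-k+1-(l-j)\frac{x_l-x_k}{x_l-x_j}\Big).$$

**Corollary 3.12.** *Let $x\in\mathbb R^n$ be sorted.*

*(a) We have $\limsup_{x'\to x}D(x')=\max\{D(x),\lfloor m(x)/2\rfloor/(2n)\}$. Thus $D:\mathbb R^n\to\mathbb R$ is continuous at $x$ if and only if $\lfloor m(x)/2\rfloor\le2nD(x)$.*

*(b) If $m(x)<4nD(x)$, then for sorted $x'$ near $x$,*
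$$2D(x')=\max_{i\le j<k\le l,\ x_j<x_k}\min\{A_{ijk}(x'),B_{jkl}(x')\}.\tag{7}$$
*The dip is Lipschitz near $x$ and has a one-sided derivative in every direction $v\in\mathbb R^n$, with*
$$|D'(x;v)|\le\frac{2D(x)}{w(x)}\big(\max_iv_i-\min_iv_i\big).$$

Theorem 3.17 of Krause and Liebscher is the case in which $m(x)=1$ and $\pm v$ is a coordinate vector. The constant is optimal even there.

**Example 3.13.** Let $n=3q+1$ and $b>1$. Let the gaps $\delta_r=x_{r+1}-x_r$ form three blocks of $q$ gaps each, of lengths $1$, $b$ and $1$. With $\kappa=n\lambda$,
$$nZ_\lambda(2i-1,2j,2k-1,2l)-1=\min\Big\{\sum_{i\le r<j}(1-\kappa\delta_r),\ \sum_{j\le r<k}(\kappa\delta_r-1),\ \sum_{k\le r<l}(1-\kappa\delta_r)\Big\}.$$
If this is positive, then $1/b<\kappa<1$ and the middle range contains a long gap. The value is then at most
$$q\min\{1-\kappa,\kappa b-1\}\le q\,\frac{b-1}{b+1}.$$
Equality holds exactly when $\kappa=2/(1+b)$ and the ranges are the three blocks. By Lemma 3.7, the maximizer in (7) is therefore unique, and both heights equal $2D(x)$. Also $K:=4nD(x)=2+2q(b-1)/(b+1)$.

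Let $v$ be the $(q+1)$-th coordinate vector. Differentiating $A_{ijk}$ gives $D'(x;v)\le-1/(n(1+b))$. Since $w(x)\ge K-1$,
$$\frac{|D'(x;v)|}{2D(x)/w(x)}\ge\frac2{1+b}\cdot\frac{K-1}K.$$
This tends to 1 if first $q\to\infty$ and then $b\downarrow1$. □

Perturbing the weights gives the limit law of the dip at every regular distribution, with no smoothness or uniqueness assumption.

**Corollary 3.14.** *Let $\mu$ be regular with graph trace $\gamma$, and let $\mu_n$ be the empirical distribution of $n$ independent draws from $\mu$. Then $\sqrt n\,(D(\mu_n)-D(\mu))$ converges in law to $D'(\gamma;(0,\mathbb B\circ F))$, where $\mathbb B$ is a Brownian bridge.*

## 4 Multimodal Projection Pursuit

This section transfers the results to the projection index. Let $X\in\mathbb R^{N\times d}$ be a data matrix whose rows have Euclidean diameter $R$, and put $D_X(a)=D(Xa)$. Section 4.1 treats ties, Section 4.2 bounds the slope for random data, and Section 4.3 describes the gradient in large samples.

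### 4.1 Singular directions

Krause and Liebscher call a direction singular if it projects distinct points to the same value, and their Theorems 4.4 and 4.5 exclude such directions. Our results cover them.

**Theorem 4.1.** *(a) If $m(Xa)<4ND_X(a)$, then $D_X$ is Lipschitz near $a$ and has one-sided derivatives in all directions at $a$. For every $b\in\mathbb R^d$,*
$$D_X(b)\ge D_X(a)\Big(1-\frac{2R\,\|b-a\|_2}{w(Xa)}\Big).\tag{8}$$

*(b) Suppose that $N>d\ge2$ and that no $d+1$ rows lie on an affine hyperplane. Then $\max\{D_X,\lfloor d/2\rfloor/(2N)\}$ is continuous on the unit sphere, and $D_X$ attains its maximum there. For $d\le3$, $D_X$ itself is continuous on the whole sphere.*

Inequality (8) gives a guarantee for grid searches and restarts. If an optimal direction $a$ satisfies the condition in (a), every direction within $\varepsilon w(Xa)/(2R)$ of it attains at least the fraction $1-\varepsilon$ of the optimum.

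### 4.2 A uniform Lipschitz bound

Krause and Liebscher observed in a plot that the dip of a large sample varies gently with the direction. The next theorem bounds the slope without reference to the spacings of the data.

**Theorem 4.2.** *Let the rows of $X$ be independent with a common law whose projections onto unit vectors have densities bounded by $C$. For $\delta\in(0,1)$, put*
$$\omega=\frac{2(d+1)\log(2N+1)+\log(4/\delta)}N.$$
*With probability at least $1-\delta$, the function $\max\{D_X,4\omega\}$ is $CR$-Lipschitz on the whole unit sphere.*

### 4.3 The gradient of the dip

The dip of a sample converges to the dip of the population. Its gradient need not converge to a constant, even under the population analogue of a unique modal triangle.

**Theorem 4.3.** *Let the rows of $X$ be independent copies of a random vector $V$, and fix $a$. Suppose that:*

1. *the law $\mu$ of $a^TV$ has a density and is not unimodal;*
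2. *all maximizers of $\Phi_\mu$ share the same $s_1,s_2,s_3$, and one of them has $E_\lambda[s_3,s_4]>2D(\mu)$;*
3. *a version of the conditional law of $V$ given $a^TV=z$ is weakly continuous at $z=s_1,s_2,s_3$.*

*Then $\nabla D_X(a)$ exists almost surely, and as $N\to\infty$ it converges in law to*
$$\frac{\mu[s_1,s_3]}{2(s_3-s_1)}\big((1-\theta)V_1+\theta V_3-V_2\big),\qquad\theta=\frac{s_2-s_1}{s_3-s_1}.$$
*Here the $V_i$ are independent, and $V_i$ has the conditional law of $V$ given $a^TV=s_i$.*

The limit is random unless all three conditional laws are degenerate. The gradient thus retains the noise of three observations, however large the sample is.

## 5 Conclusions

The regularity of the dip is governed by the comparison of the largest atom with four times the dip. Below this threshold we obtained a directional derivative for arbitrary distributions, with a bound that is sharp already for samples without ties. At the threshold the dip is continuous but not locally Lipschitz, and above it the dip jumps. For projection pursuit, the results justify derivatives at singular directions below the threshold, and they show that the gradient can remain noisy in large samples.

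## A Proofs

*Proof of Lemma 3.2.* Put $e=\sup\Phi_\mu$, so that $0\le e\le1/2$.

Let $G$ be unimodal with mode $z_0$. Let $f$ be its density off $z_0$, chosen monotone on either side, and set $f(z_0)=\infty$. Then $\{f>\lambda\}$ is an interval. Suppose $\Phi_\mu(s,\lambda)>2\|F-G\|_\infty$. Under $G$, both humps then have positive excess and the valley has negative excess. So $\{f>\lambda\}$ meets both humps and hence contains the valley, a contradiction. Thus $e\le2D(\mu)$.

Both $e$ and $D$ are continuous for the Kolmogorov distance. For the converse inequality we may therefore assume that $\mu$ has finite support. Fix $\delta$ with $e<2\delta<1$. At most one atom has mass above $2\delta$, since two such atoms would give $e>2\delta$.

Above each atom $z$ of mass at most $2\delta$, place a node with ordinate free in $[F(z)-\delta,F(z-)+\delta]$. Above a heavier atom, place two nodes with the fixed ordinates $F(z-)+\delta<F(z)-\delta$. Join consecutive nodes by segments and attach horizontal rays at both ends. A vertical segment has slope $+\infty$. Choose the free ordinates to minimize $\sum(\Delta u)^2/\Delta y$ over the nonvertical segments.

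The derivative of this sum in a free ordinate is twice the incoming slope minus twice the outgoing slope. This gives the following property, which holds at fixed nodes by construction:

(∗) Where the slope increases, the ordinate is $F(z-)+\delta$. Where it decreases, the ordinate is $F(z)-\delta$.

No slope is negative. Indeed, a maximal run of negative slopes would lead from $F(z)-\delta$ to the larger value $F(z'-)+\delta$, where $z<z'$.

Suppose some slope is smaller than both an earlier and a later one. Choose $\lambda$ slightly above it and different from all slopes. There are two consecutive maximal runs of slopes above $\lambda$, extending over $[s_1,s_2]$ and $[s_3,s_4]$ with $s_2<s_3$. By (∗), the ordinates at their ends are
$$F(s_1-)+\delta,\quad F(s_2)-\delta,\quad F(s_3-)+\delta,\quad F(s_4)-\delta.$$
Comparing the slopes with $\lambda$ on the three stretches gives $\Phi_\mu(s,\lambda)>2\delta$, which is impossible.

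The polygon is therefore the completed graph of a nondecreasing right-continuous function $G$ that is convex up to some $z_0$ and concave after it. We can take $z_0$ in the convex hull $I$ of the support. The constraints give $|G-F|\le\delta$ on $I$. They also give $G(-\infty)\le\delta<1-\delta\le G(\infty)$. Applying (∗) at the first and last changes of slope yields $G(-\infty)=\delta$ and $G(\infty)=1-\delta$.

Let $U_t$ be the uniform distribution function on $[z_0-t,z_0+t]$. Then $G-\delta+2\delta U_t$ is a unimodal distribution function. It is within $\delta$ of $F$ outside $I$, and it tends to $G$ uniformly on $I$ as $t\to\infty$. Hence $D(\mu)\le\delta$. □

**Lemma A.1.** *Let $\nu_r\to\mu$.*

*(a) If closed intervals $I_r$ satisfy $|I_r|\to b<\infty$ and $\liminf\nu_r(I_r)\ge q>0$, then some closed interval of length $b$ has $\mu$-mass at least $q$.*

*(b) Let $\Phi_{\nu_r}(s^r,\lambda_r)=e_r\to e>0$. Assume that $2e>p(\mu)$ or that $\liminf(s_4^r-s_1^r)>0$. Then $(s^r)$ is bounded. Every limit point $s$ has $s_2<s_3$ and admits a level $\lambda>0$ with $\Phi_\mu(s,\lambda)\ge e$ and $E_\lambda[s_1,s_4]\ge e$.*

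*Proof.* When the endpoints converge, the portmanteau theorem shows that masses of closed intervals are upper semicontinuous and masses of open intervals are lower semicontinuous. Tightness bounds the intervals in (a), so (a) follows.

In (b), each hump has mass at least $e_r$. By (a), the first assumption therefore implies the second. Decrease $\lambda_r$ until the valley term equals $e_r$. The hump terms do not decrease, so $[s_1^r,s_4^r]$ now has excess at least $e_r$. Consequently
$$\frac{e_r}{s_3^r-s_2^r}\le\lambda_r\le\frac1{s_4^r-s_1^r}.$$
Tightness and the masses of the humps bound $s_2^r$ and $s_3^r$. Thus $\lambda_r$ stays away from $0$ and $\infty$, the sequence $s^r$ is bounded, and $s_3^r-s_2^r$ stays away from 0. Now pass to the limit along a subsequence. □

*Proof of Lemma 3.3.* Put $e=2D(\mu)$. Lemma A.1(a) with $\nu_r=\mu$ gives $w>0$. Part (b), applied to a maximizing sequence, gives a maximizer $(s,\lambda)$ for which $I=[s_1,s_4]$ has $E_\lambda I\ge e$. The humps give $\mu(I)\ge2e$, so $w\le|I|<\infty$.

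Suppose $\lambda>2e/w$. A half-open interval of length $w$ is an increasing union of shorter closed intervals. Its mass is therefore at most $2e$, and its excess is negative. Write $|I|=jw+t$ with an integer $j\ge1$ and $0\le t<w$, and let
$$J_0=[s_1,s_1+t],\qquad J_1=[s_1+w,s_1+w+t].$$
Each set $I\setminus J_i$ is a disjoint union of $j$ half-open intervals of length $w$. Hence $E_\lambda J_i>e$ for $i=0,1$. The open interval between $J_0$ and $J_1$ is $[s_1,s_1+w)\setminus J_0$, so its excess is below $-e$. With $J_0$ and $J_1$ as humps we get $\Phi_\mu>e$, contradicting Lemma 3.2. □

*Proof of Lemma 3.5.* (a) Let $G$ be the distribution function of $\nu$. Condition 1 of Definition 3.4 gives $G(z+\|h\|+\eta)\ge F(z)-\|h\|-\eta$ for all $z$ and $\eta>0$. The same holds with $F$ and $G$ exchanged.

(b) Both suprema are nonnegative. If $Z_\lambda>0$, then $y_2<y_3$, and $F(y_i-)\le u_i\le F(y_i)$ gives $\Phi_\mu((y_1,\dots,y_4),\lambda)\ge Z_\lambda$.

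Conversely, let $\Phi_\mu(s,\lambda)>0$, so that both humps have positive mass. Choose $\tau_2,\tau_4$ by condition 1 at $s_2,s_4$, and choose $\tau_1,\tau_3$ by condition 2 at $s_1,s_3$. For small $\eta$ we have $u_1<u_2$, $y_2<y_3$ and $u_3<u_4$, so the $\tau_i$ increase. Moreover $Z_\lambda\ge\Phi_\mu(s,\lambda)-2(1+\lambda)\eta$. □

*Proof of Lemma 3.7.* The inequality follows from (2). For the converse, take triples of the frame with
$$H_\gamma(\tau_1,\tau_2,\tau_3)\ge e>0,\qquad-H_\gamma(\tau_2',\tau_3',\tau_4)\ge e.$$
Their slopes $\lambda$ and $\lambda'$ are positive.

Suppose $\lambda\le\lambda'$ and work at level $\lambda$. Then $g(\tau_2)-g(\tau_1)=g(\tau_2)-g(\tau_3)\ge e$. Also $g(\tau_4)-g(\tau_3')\ge e$, because this holds at level $\lambda'$ and the difference is nonincreasing in the level. Use $\tau_1,\tau_2,\tau_4$ together with whichever of $\tau_3,\tau_3'$ has the smaller value of $g$. This gives $Z_\lambda\ge e$.

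If $\lambda'<\lambda$, work at level $\lambda'$ and use $\tau_1,\tau_3',\tau_4$ together with whichever of $\tau_2,\tau_2'$ has the larger value of $g$. The last assertion follows from Lemmas 3.2 and 3.5(b). □

*Proof of Theorem 3.8.* Replacing $\gamma$ by $\gamma+h$ changes $Z_\lambda$ by at most $\lambda\operatorname{osc}h_y+\operatorname{osc}h_u$. With Lemmas 3.2, 3.3 and 3.5(b), this proves (c). Applied to Lévy traces, it shows that $\nu\mapsto\sup_s\Phi_\nu(s,\lambda)$ is continuous for each $\lambda$. Hence $D$ is lower semicontinuous.

If $\nu_r\to\mu$ and $D(\nu_r)\to\delta>p(\mu)/4$, then Lemma A.1(b), applied to near-maximizers, gives $D(\mu)\ge\delta$. This is the upper bound in (a).

For the lower bound we split an atom. Fix $z_0$, and let $T$ be $\mathbb R$ with $z_0$ replaced by four consecutive elements. For $\nu$ with distribution function $G$, let $\gamma_\nu$ agree with the graph trace off $z_0$. Send the four elements to the points above $z_0$ with ordinates
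$$G(z_0-),\quad\bar G,\quad\bar G,\quad G(z_0),\qquad\text{where }\bar G=\tfrac12\big(G(z_0-)+G(z_0)\big).$$
This is a trace of $\nu$, and it is affine in $\nu$. Let $\sigma$ equal $(1,0)$ from the third of these elements onward, and $0$ before it. For $\varepsilon>0$, $\gamma_\nu+\varepsilon\sigma$ is a trace of a distribution $\nu^\varepsilon$ with mass $\nu\{z_0\}/2$ at each of $z_0$ and $z_0+\varepsilon$. By Lemma 3.5(a) and (1),
$$\pi(\nu,\nu^\varepsilon)\le\varepsilon,\qquad D(\nu^\varepsilon)\ge\nu\{z_0\}/4.\tag{9}$$
Taking $\nu=\mu$ and $z_0$ at its largest atom completes (a).

By Lemma A.1(a), $p$ is upper semicontinuous, so the regular set is open. On that set $D$ is continuous, and Lemma A.1(a) then shows that $w$ is lower semicontinuous. This proves (b). □

*Proof of Lemma 3.10.* Put $e=2D(\mu)$, $\Lambda=L(\mu)+1$ and $\eta=e/(4\Lambda)$. By Theorem 3.8, we can choose $\varepsilon<\min\{e/8,\eta/4\}$ such that every $\nu$ with $\pi(\mu,\nu)\le\varepsilon$ is regular, with $L(\nu)\le\Lambda$ and $2D(\nu)>3e/4$.

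For $b_1,b_2\in\frac e2\mathbb Z\cap[0,1]$ and $z\in\eta\mathbb Z$ with $e/2<F(z)<1-e/2$, consider
$$T_1=\{u<b_1\},\quad T_2=\{u>b_1,\ y\le z\},\quad T_3=\{y\ge z+\eta,\ u<b_2\},\quad T_4=\{u>b_2\}.$$
There are finitely many such choices. Let $\mathcal C$ consist of those for which all four sets are nonempty. They are frames for $\gamma$ and for $\gamma+h$, so Lemma 3.7 gives "$\ge$" in (4).

By Lemmas 3.3 and 3.5, there is a level $\lambda\le\Lambda$ at which $\gamma+h$ has quadruples with $Z_\lambda$ arbitrarily close to $2D(\nu)$. Take one with $Z_\lambda>3e/4$. In the coordinates of $\gamma$, it satisfies
$$u_2-u_1>e/2,\qquad u_4-u_3>e/2,\qquad y_3-y_2>3\eta-2\varepsilon>2\eta.$$
We can therefore find grid points with $u_1<b_1<u_2$, $u_3<b_2<u_4$ and $y_2\le z<z+\eta\le y_3$. They satisfy
$$e/2<u_2\le F(z)\le u_3<1-e/2.$$
So the quadruple lies in a frame of $\mathcal C$, and Lemma 3.7 gives "$\le$". □

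*Proof of Theorem 3.11.* **(i) implies (iii), and hence (ii).** Near $\mu$, all distributions are regular with $L\le L(\mu)+1$. Applying (3) to Lévy traces in both orders gives the Lipschitz constant $L(\mu)+2$.

**(i) implies (iv), (5) and (6).** Fix a frame with gap $\eta$. Its triples have $y_3-y_1\ge\eta$ and $0\le\lambda_\Delta\le1/\eta$. Let $\|h\|\le\eta/4$, and let $\theta'$ be the value of $\theta$ for $\gamma+h$. Using (2) at level $\lambda_\Delta$, where $g_1=g_3$, we obtain
$$H_{\gamma+h}(\Delta)=H_\gamma(\Delta)+\ell_\Delta(h)+(\theta'-\theta)(\rho_1-\rho_3),\qquad|\theta'-\theta|\le4\|h\|/\eta.$$
The last term is $O(\|h\|^2)$ and $\ell_\Delta(h)=O(\|h\|)$, uniformly over the frame. So for any bounded $h$, if $t_r\downarrow0$ and $\|h_r-h\|\to0$, then
$$\alpha_c(\gamma+t_rh_r)=\sup_\Delta\{H_\gamma(\Delta)+t_r\ell_\Delta(h)\}+o(t_r)=\alpha_c(\gamma)+t_r\alpha_c'(\gamma;h)+o(t_r).$$
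The second equality is the rule for differentiating a supremum [Cárcamo et al., 2020, Theorem 2.1]. For its upper bound, note that only triples with height within $O(t_r)$ of $\alpha_c$ matter. For its lower bound, use those within $t_r^2$. The same expansion holds for $\beta_c$.

Inserting these expansions in the finite formula (4) proves (iv), and proves (5) with $c$ restricted to $\mathcal C$. By Lemma 3.7, (4) remains true for smaller $\varepsilon$ if any one frame is added to $\mathcal C$. So the restriction can be dropped.

For (6), apply (3) to the pairs $(\mu,\mu_r)$ and $(\mu_r,\mu)$, divide by $t_r$, and use the upper semicontinuity of $L$.

**Each of (ii) and (iv) implies (i).** Suppose $p=p(\mu)\ge4D(\mu)$. If $p=0$, then $\mu$ is unimodal, and we let $z_0$ be a mode. If $p>0$, let $z_0$ carry mass $p$. In that case $D(\mu)<p/2$, and every unimodal $G$ with $\|F-G\|_\infty<p/2$ jumps at $z_0$, so it has mode $z_0$.

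Let $\mu_t=(1-t)\mu+t\delta_{z_0}$. Mixing a unimodal distribution with a point mass at its mode preserves unimodality. In both cases we therefore have $D(\mu_t)\le(1-t)D(\mu)$, and so
$$\mu_t\{z_0\}/4-D(\mu_t)\ge t/4.$$
By Theorem 3.8(a), $D$ is discontinuous at each $\mu_t$ with $0<t<1$. Thus (ii) fails.

In the notation of (9), put $h=\gamma_{\delta_{z_0}}-\gamma_\mu$, which is bounded. Then $\gamma_\mu+th$ is a trace of $\mu_t$, and $\gamma_\mu+t(h+t\sigma)$ is a trace of $(\mu_t)^{t^2}$. Both paths have limiting direction $h$. By (9), their difference quotients differ by at least $1/4$. Thus (iv) fails. □

*Proof of Corollary 3.12.* (a) Splitting a largest group of ties as evenly as possible gives the lower bound, by (1).

Suppose $x^r\to x$ and $2D(x^r)\to e>\lfloor m(x)/2\rfloor/n$. For large $r$, each hump of a near-maximizer contains more than $\lfloor m(x)/2\rfloor$ observations. Together they contain more than $m(x)$, so $s_4^r-s_1^r$ stays away from 0. Lemma A.1(b) gives $2D(x)\ge e$. The continuity criterion follows because $D$ is lower semicontinuous.

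(b) The numbers $A_{ijk}$ and $B_{jkl}$ are $\alpha_c$ and $\beta_c$ for the singleton frame $(2i-1,2j,2k-1,2l)$ of the corner trace. So Lemma 3.7 gives "$\ge$" in (7).

For $x'$ near $x$, Lemma 3.3 provides a maximizer with $\lambda\le L(x)+1$. Let its humps contain the observations $i,\dots,j$ and $k,\dots,l$. Then the corresponding corners have $Z_\lambda\ge2D(x')$. Also $x_k'-x_j'\ge2D(x')/\lambda$ is bounded away from 0, which forces $x_j<x_k$ when $x'$ is close to $x$. This gives "$\le$".

For any two samples $x',x''$, the differences of their order statistics lie between $\min_i(x_i''-x_i')$ and $\max_i(x_i''-x_i')$. For regular $x'$, (3) therefore gives
$$D(x'')\ge D(x')-\tfrac12L(x')\operatorname{osc}(x''-x').\tag{10}$$
With Theorem 3.8(b), this proves the Lipschitz property. Finally, order tied coordinates by increasing $v_i$. Then $x+tv$ is sorted for small $t>0$, its corner trace is affine in $t$, and Theorem 3.11 applies. □

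*Proof of Corollary 3.14.* Let $F_n$ be the empirical distribution function. By Donsker's theorem, $\sqrt n(F_n-F)$ converges in law to $\mathbb B\circ F$ in $\ell^\infty(\mathbb R)$. The proof of Theorem 3.11 shows that the right side of (4) is Hadamard directionally differentiable at $h=0$, as a function of arbitrary bounded $h$. At $h=(0,F_n-F)$ it equals $2D(\mu_n)$, with probability tending to one.

The delta method states that if $\sqrt n(Y_n-y)$ converges in law to a tight limit $W$ and $\phi$ is Hadamard directionally differentiable at $y$, then $\sqrt n(\phi(Y_n)-\phi(y))$ converges in law to $\phi'(y;W)$ [Shapiro, 1991; Cárcamo et al., 2020, Proposition 2.1]. This gives the claim. □

*Proof of Theorem 4.1.* Part (a) follows from Corollary 3.12(b) and (10), since $\operatorname{osc}(Xb-Xa)\le R\|b-a\|_2$.

In (b), $m(Xa)\le d$ for every unit vector $a$. Corollary 3.12(a) and lower semicontinuity show that the truncated function is continuous. No projection is constant, so $D_X\ge1/(2N)$ by (1). For $d\le3$ the truncation therefore has no effect.

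Choose disjoint groups of $\lfloor(d+1)/2\rfloor$ and $\lceil(d+1)/2\rceil$ rows. Requiring the projection to be constant on each group imposes $d-1$ linear conditions, so some unit vector $a_0$ does this. The two values differ, because the $d+1$ rows do not lie on a hyperplane. By (1), $D_X(a_0)\ge\lfloor d/2\rfloor/(2N)$. If the maximum of the truncated function exceeds this threshold, its maximizer also maximizes $D_X$. Otherwise $a_0$ does. □

*Proof of Theorem 4.2.* Let $P$ be the law of a row and $P_N$ the empirical law. We use the relative deviation inequality [Boucheron et al., 2005, Theorem 5.1]. For a class of sets with shatter coefficient $\mathcal S$, with probability at least $1-\delta$, every set $S$ in the class satisfies
$$P_N(S)-P(S)\le2\sqrt{P_N(S)\,\big(\log\mathcal S(2N)+\log(4/\delta)\big)/N}.$$
Closed slabs are intersections of two halfspaces, so Sauer's lemma gives $\mathcal S(2N)\le(2N+1)^{2(d+1)}$. On this event, every slab with $P_N(S)\ge16\omega$ has $P(S)\ge P_N(S)/2$.

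Let $D_X(a)\ge4\omega$. A closed interval of projected empirical mass at least $4D_X(a)$ then has length at least $2D_X(a)/C$. Hence $Xa$ is regular, and (8) gives
$$D_X(b)\ge D_X(a)-CR\|b-a\|_2\quad\text{for all }b.$$
Given two directions, apply this with $a$ the one of larger dip. If both dips are below $4\omega$, there is nothing to prove. □

*Proof of Theorem 4.3.* The vector $Xa$ has a density, and $D$ is locally Lipschitz at samples without ties. By Rademacher's theorem, $D$ is almost surely differentiable at $Xa$, and then $\nabla D_X(a)=X^T\nabla D(Xa)$.

Let $x_1<\dots<x_N$ be the sorted projections, with empirical distribution $\mu_N$. Let $(i,j,k,l)$ be the lexicographically first maximizer in (7). By Lemma 3.7, $(x_i,x_j,x_k,x_l)$ maximizes $\Phi_{\mu_N}$ at some level. Almost surely $\mu_N\to\mu$ in Kolmogorov distance. Lemma A.1(b) and assumption 2 then give
$$(x_i,x_j,x_k)\to(s_1,s_2,s_3).$$
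These limits are distinct because $\mu$ has no atoms.

Let $(s,\lambda)$ be the maximizer with $E_\lambda[s_3,s_4]>2D(\mu)$, and let $x_{l'}$ be the last observation not exceeding $s_4$. Eventually $l'\ge k$. By (2), $B_{jkl'}$ is a convex combination of the empirical quantities $-E_\lambda(x_j,x_k)$ and $E_\lambda[x_k,x_{l'}]$. The first has limit at least $2D(\mu)$. The second has lower limit above $2D(\mu)$, and its weight is at least $(x_k-x_j)/(s_4-x_j)$, which stays away from 0. Thus eventually $B_{jkl'}>2D(\mu_N)$.

Since $A_{ijk}\ge2D(\mu_N)$, formula (7) forces $A_{ijk}=2D(\mu_N)$. It also gives $2D\ge A_{ijk}$ near the sample. The two functions touch there, so their gradients agree. Writing $V_{(i)}$ for the row that projects to $x_i$, we obtain
$$\nabla D_X(a)=\frac{k-i}{2N(x_k-x_i)}\big((1-\theta_N)V_{(i)}+\theta_NV_{(k)}-V_{(j)}\big),\qquad\theta_N=\frac{x_j-x_i}{x_k-x_i}.$$
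The scalar coefficients converge almost surely to those in the statement.

The indices depend only on the projections. Given the projections, the rows are independent and follow their conditional laws, as observed for concomitants by Bhattacharya [1974]. By assumption 3, the conditional law of $(V_{(i)},V_{(j)},V_{(k)})$ converges weakly, almost surely, to the law of $(V_1,V_2,V_3)$. Bounded convergence and Slutsky's lemma finish the proof. □
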